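# A Sharp Truncation Threshold for Randomly Initialized Truncated Amplitude Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated amplitude flow (TAF) solves $m$ phaseless Gaussian equations in $n$ unknowns by gradient steps that ignore each equation whose measured amplitude exceeds $1+\gamma$ times its predicted amplitude. We determine how the truncation level $\gamma$ affects TAF when it is started at random. There is a sharp transition, at $\gamma=1$ for real data and at $\gamma=1/2$ for complex data. Above the threshold, $n\,\mathrm{polylog}(n)$ equations suffice for exact recovery without resampling. The solution is approached after $\Theta(\log n)$ iterations, and we identify the leading constant. Below the threshold, the iterates collapse toward the origin and retain only $O(n)$ equations on average. Recovery then requires $\Omega((m/n)^3)$ iterations in the real case and $\Omega((m/n)^2)$ in the complex case. At the threshold, the number of iterations is at least a power of $\min\{n,m/n\}$. In particular, the default level $\gamma=0.7$ succeeds from a random start for complex signals and stalls for real ones.

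## I. Introduction

Let $x\in\mathbb F^n$ be observed through the amplitudes
$$\psi_i=|a_i^*x|,\qquad 1\le i\le m.$$
Here $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and the $a_i$ are independent standard Gaussian vectors with $\mathbb E\,a_ia_i^*=I$. Put $\beta=1$ if $\mathbb F=\mathbb R$ and $\beta=2$ if $\mathbb F=\mathbb C$. The error of an estimate $z$ is $\mathrm{dist}(z,x)=\min_{|\sigma|=1}\|z-\sigma x\|$.

The TAF algorithm of Wang, Giannakis and Eldar [1] iterates
$$z_{k+1}=z_k-\frac{\mu}{m}\sum_{i\in\mathcal I(z_k)}\Big(a_i^*z_k-\psi_i\frac{a_i^*z_k}{|a_i^*z_k|}\Big)a_i,\qquad \mathcal I(z)=\{i:\psi_i\le(1+\gamma)|a_i^*z|\}.\tag{1}$$
Its defaults are $\gamma=0.7$, with $\mu=0.6$ for real data and $\mu=1$ for complex data. The truncation is designed to remove equations whose signs are wrongly estimated. For real data, $\gamma\ge1/2$ and $m\ge Cn$, linear convergence is established in [1] from an initial point of relative error $1/10$.

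Far from the solution, the same rule selects equations with atypically small amplitudes. We ask what this selection does: *for which truncation levels can TAF dispense with its initialization stage?*

### A. Prior art

The guarantees for TAF [1] and its untruncated version [2] are local. Global results are known mainly for smooth updates.

Chen, Chi, Fan and Ma [3] proved that randomly initialized gradient descent on the real intensity loss succeeds with $n\,\mathrm{polylog}(n)$ equations, and Han [4] developed a general theory for smooth losses. Linear sample size is known to suffice for a truncated quadratic activation [5] and for Bayes-optimal approximate message passing [6]. Cai, Huang, Li and Wang [7] smooth the amplitude loss where $|a_i^*z|/\psi_i$ is small, which is where TAF discards equations. They show that the smoothed loss has no spurious local minima.

The update (1) is discontinuous. Most global guarantees for discontinuous updates use fresh samples at each step [8], [9], [10]. The closest result without resampling is due to Zhang [11]. He shows that complex alternating minimization succeeds from a random start when $m/\log^3m\gtrsim n^{3/2}\log^{1/2}n$. We know of no earlier global analysis of (1), or of its dependence on $\gamma$.

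### B. This paper

We show that the answer is $\gamma>1/\beta$, and quantify the behavior on both sides. The lower bound rests on a concentration estimate near the origin that remains effective until only $O(n)$ equations are retained. The upper bound uses the same data at every step and needs $n\,\mathrm{polylog}(n)$ equations, whereas the method of [11] stops at $n^{3/2}$.

We use Gaussian conditioning [12], [13], in the constructive form found in [14] and [6]. The resulting scalar recursion is a finite-sample analogue of dynamical mean-field theory [15]. Our first estimate of the effect of reusing data parallels [11], and the use of the unobserved signs is inspired by [3]. The new step shows that the jumps of the truncated gradient make successive iterates quantitatively linearly independent. This keeps the unobserved signs nearly unbiased, so the leading effect of reusing data cancels.

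Section II describes the mechanism, and Section III states the results. Section IV gives the main proofs, with technical details in the Appendix.

## II. Truncated Amplitude Flow Far from the Solution

By homogeneity, take $\|x\|=1$. Fix $0<\gamma<\infty$ and $0<\mu\le1$, and put $b=1+\gamma$. Positive constants $c,C$ may depend on $\gamma$, $\mu$ and stated tolerances, but not on $m$ or $n$. Write
$$z=sx+w,\qquad w\perp x,\qquad t=\|w\|,$$
and use $s_k,w_k,t_k$ for the iterates.

### A. Truncated gradient and its loss

Let $A$ have rows $a_i^*$, and let $g=Ax$. For scalars $u,g$, define
$$f(u,g)=u\,(1-|g|/|u|)\,\mathbb 1\{|g|\le b|u|\},\qquad f(0,g)=0.$$
Then (1) reads $z_{k+1}=z_k-\mu G_m(z_k)$, where $G_m(z)=m^{-1}A^*f(Az,g)$ with $f$ applied entrywise. Let $G(z)=\mathbb E\,G_m(z)$.

We have $|f(u,g)|\le b|u|$ and
$$|f(u,g)-f(u',g)|\le(1+b)|u-u'|+|g|\,\mathbb 1\big\{\big||u|-|g|/b\big|\le|u-u'|\big\}.\tag{2}$$
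Indeed, if both arguments are retained, their phases differ by at most $|u-u'|/\sqrt{|u||u'|}\le b|u-u'|/|g|$. If only one is retained, then $|g|/b$ lies between $|u|$ and $|u'|$, and the bound $|f(u,g)|\le b|u|$ applies.

The associated population loss is
$$\mathcal L(z)=\tfrac12\,\mathbb E\big(\max\{|a_1^*z|,\psi_1/b\}-\psi_1\big)^2.$$
Subtracting $|u|^2/2$ from the integrand, where $u=a_1^*z$, leaves a concave nonincreasing function of $|u|$ with supergradient $f-u$. Hence $\mathcal L(z)-\|z\|^2/2$ is concave with supergradient $G(z)-z$. Since $\mu\le1$, it follows that
$$\mathcal L(z-\mu G_m(z))\le\mathcal L(z)-\tfrac\mu2\|G(z)\|^2+\tfrac\mu2\|G_m(z)-G(z)\|^2.\tag{3}$$

### B. Selection bias near the origin

The following heuristic locates the threshold. With $u_i=a_i^*z$,
$$z^*G_m(z)=\frac1m\sum_{i\in\mathcal I(z)}|u_i|\,(|u_i|-\psi_i).$$
When $z$ is small, a retained amplitude lies in the short interval $[0,b|u_i|]$. Its density there is nearly proportional to $\psi^{\beta-1}$, so its mean is about $\frac{\beta}{\beta+1}b|u_i|$. This is smaller than $|u_i|$ exactly when $\gamma<1/\beta$. In that case the retained equations shrink $z$, and shrinking $z$ discards still more equations.

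## III. Main Results

A *random start* is $z_0=m^{-1/2}\|\psi\|\,v$, where $v$ is uniform on the unit sphere and independent of $A$. Define
$$T=\inf\{k:\mathrm{dist}(z_k,x)\le1/10\}.$$

**Theorem 1 (Stagnation).** *Let $\gamma<1/\beta$ and $0<\rho\le1/2$. There are positive constants $\eta,k_0,c,C$ such that the following holds with probability at least $1-Ce^{-n}$ when $m\ge Cn$. Put*
$$K_*=\lfloor c\,(m/n)^{1+2/\beta}\rfloor.$$
*For every $z_0$ with $1/2\le\|z_0\|\le2$ and $|x^*z_0|\le\eta$,*
$$T>K_*,\qquad \max_{k_0\le k\le K_*}\|z_k\|\le\rho,\qquad \frac1{K_*}\sum_{k<K_*}|\mathcal I(z_k)|\le Cn.$$

A random start meets these conditions with probability $1-Ce^{-cn}$.

For $\gamma>1/\beta$, let $t_*$ be the positive root of
$$\int_0^b\frac{(1-y)\,y^{\beta-1}}{(1+t^2y^2)^{\beta+1}}\,dy=0.\tag{4}$$
With $c_{\mathbb R}=16/\pi$ and $c_{\mathbb C}=12$, define
$$\lambda=c_{\mathbb F}\,t_*^{\beta+2}\int_0^b\frac{(y-1)\,y^{\beta+1}}{(1+t_*^2y^2)^{\beta+2}}\,dy.\tag{5}$$
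Lemma 1 below shows that $t_*$ exists and is unique, and that $\lambda>0$.

**Theorem 2 (Exact recovery).** *There is an absolute constant $C_\star$ with the following property. Let $\gamma>1/\beta$ and $\epsilon>0$. If $n$ is sufficiently large and $m\ge n\log^{C_\star}n$, then with probability at least $1-C/\log n$, TAF from a random start satisfies*
$$\Big|\frac{T}{\log n}-\frac1{2\log(1+\mu\lambda)}\Big|\le\epsilon,\qquad \mathrm{dist}(z_{T+k},x)\le C(1-\mu/10)^k\quad(k\ge0).$$

**Theorem 3 (Critical level).** *Let $\gamma=1/\beta$ and $\min\{n,m/n\}\ge C$. From a random start, $T\ge c\min\{n,m/n\}^c$ with probability at least $1-C/n$.*

Thus, once $m/n$ exceeds a sufficiently large power of $\log n$, randomly initialized TAF has $T=O(\log n)$ with high probability **if and only if $\gamma>1/\beta$**.

For example, take the defaults of [1] and $m=n^2$. A complex signal is reached in $\Theta(\log n)$ iterations, while a real signal requires $\Omega(n^3)$. This is consistent with [1], whose initialization avoids the collapse.

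The transition is also visible from above. As $\gamma\downarrow1/\beta$, we have $\lambda\asymp(\gamma-1/\beta)^{1+\beta/2}$ (Appendix A). The coefficient of $\log n$ therefore diverges with exponent $3/2$ for real data and $2$ for complex data.

## IV. Proofs

### A. Population dynamics and uniform bounds

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *There are real functions $p(s,t)$ and $q(s,t)$, smooth and even in each argument on $\{t\ne0\}\cup\{|s|<1/b\}$, such that*
$$G(z)=t^{\beta+2}q(|s|,t)\,sx+t^\beta p(|s|,t)\,w$$
*on that set. They have the following properties.*

1. *If $\gamma<1/\beta$, then $p(0,t)>0$ for all $t\ge0$.*
2. *If $\gamma=1/\beta$, then $p(0,t)>0$ for $t>0$, and $p(0,t)\ge ct^2$ near zero.*
3. *If $\gamma>1/\beta$, then $p(0,t)$ has the sign of $t-t_*$ for $t\ge0$, and $t_*^{\beta+2}q(0,t_*)=-\lambda<0$.*
4. *For $t>0$, both $t^\beta p(0,t)$ and $t^{\beta+2}q(0,t)$ are less than $1$.*
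5. *$G(z)\ne0$ whenever $s\ne0$ and $t>0$.*

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors of dimension at most $d$.*

*(i) Let $r_i\in[0,\infty]$ be i.i.d. and independent of the $\xi_i$. With probability at least $1-e^{-d}$,*
$$\sup_{\|e\|\le1}\sum_i(|\xi_i^*e|-r_i)_+^2\le C\big(d+N\,\mathbb E\,e^{-r_1^2/32}\big).$$

*(ii) Let $N\ge d$, and let $X_i=(g_i,\xi_i)$ be i.i.d., with $g_i$ any scalar random variable. Let $\mathcal H$ consist of real functions obtained by applying one fixed semialgebraic function to a fixed number of linear forms in $X$ and real parameters. Suppose each $h\in\mathcal H$ satisfies $|h(X)|\le C(1+|\xi^*e|^2+|\xi^*e'|^2)$ for some unit vectors $e,e'$. With probability at least $1-2e^{-d}$,*
$$\sup_{h\in\mathcal H}\Big|\frac1N\sum_ih(X_i)-\mathbb E h\Big|\le C\sqrt{d/N}\,\log(2N/d).$$

We record three facts that hold with probability $1-Ce^{-n}$. First, $\|A\|\le\sqrt m+C\sqrt n$, by the standard singular value bound for Gaussian matrices. Second, part (ii), applied to the summands of $\mathrm{Re}\,e^*G_m(z)/\|z\|$, gives
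$$\|G_m(z)-G(z)\|\le\varepsilon\|z\|\quad\text{for all }z,\qquad \varepsilon:=C(n/m)^{1/3}.\tag{6}$$
Third, let $A_S$ consist of the rows indexed by $S$. Part (i) with a constant $r$ gives $\|A_S\|^2\le2r^2|S|+C(n+me^{-r^2/32})$ for all $S$. Hence, for each fixed $\epsilon>0$, there is $\epsilon'>0$ such that
$$\max\{n,|S|\}\le\epsilon'm\quad\Longrightarrow\quad\|A_S\|^2\le\epsilon m.\tag{7}$$

Write $p_k=p(|s_k|,t_k)$ and $q_k=q(|s_k|,t_k)$. By (6),
$$s_{k+1}=(1-\mu t_k^{\beta+2}q_k)s_k+O(\varepsilon\|z_k\|),\qquad t_{k+1}=|1-\mu t_k^\beta p_k|\,t_k+O(\varepsilon\|z_k\|).\tag{8}$$

Let $\Phi(t)=t-\mu t^{\beta+1}p(0,t)$. This map is positive for $t>0$ by Lemma 1(4), and nondecreasing by concavity of $\mathcal L-\|\cdot\|^2/2$. Its iterates therefore converge uniformly on $[1/4,2]$. The limit is $0$ if $\gamma\le1/\beta$, and $t_*$ otherwise.

For fixed $k$, if $1/2\le\|z_0\|\le2$ and $\varepsilon+|s_0|$ is small enough, smoothness and (8) give
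$$|s_j|+|t_j-\Phi^j(t_0)|\le C_k(\varepsilon+|s_0|),\qquad j\le k.\tag{9}$$

### B. Stagnation below the threshold

**Proposition 1.** *Let $\gamma<1/\beta$. There is $r_0>0$ such that, if $m\ge Cn$, then with probability at least $1-Ce^{-n}$ every $z$ with $\|z\|\le r_0$ satisfies*
$$|\mathcal I(z)|\le C(n+mt^\beta),\qquad \|z-\mu G_m(z)\|^2\le\|z\|^2-ct^{\beta+2}+C(n/m)^{1+2/\beta}.$$

*Proof.* By Lemma 1(1), we may work in a ball of radius at most $1/(2b)$ on which $z^*G(z)\ge c_0t^{\beta+2}$. If $t=0$, no equation is retained, almost surely. Otherwise put $u_i=a_i^*z$ and $\zeta_i=a_i^*w/t$. A retained equation obeys $|g_i|\le|g_i|/2+bt|\zeta_i|$. Hence
$$|g_i|\le2bt|\zeta_i|,\qquad |u_i|\le2t|\zeta_i|\qquad(i\in\mathcal I(z)).\tag{10}$$

Let $R,L\ge1$ be constants to be chosen. Until they are chosen, $C$ does not depend on them. Consider the scales $\tau\le1$ defined by $m\tau^\beta=Ld$, for $d=n,2n,4n,\dots$. The estimates below fail with probability at most $Ce^{-d}$ at each scale, and these probabilities sum to at most $Ce^{-n}$. Given $z$, take the smallest scale $\tau\ge t$.

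*Large amplitudes.* Apply Lemma 2(i) to the projections of the $a_i$ onto $x^\perp$. Take $r_i=|g_i|/(4b\tau)$ if $|g_i|>R\tau$, and $r_i=\infty$ otherwise. By (10), retained equations with $|g_i|>R\tau$ have $|\zeta_i|\ge2r_i$. Therefore
$$\sum_{i\in\mathcal I(z),\ |g_i|>R\tau}|\zeta_i|^2\le Cm\tau^\beta(L^{-1}+\epsilon_R),\qquad \epsilon_R=\int_{|v|>R}e^{-|v|^2/(512b^2)}dv,\tag{11}$$
where the integral is over $\mathbb F$. For fixed $z$, the expectation of the left side obeys the same bound.

The same argument with $R=0$ gives $\sum_{\mathcal I(z)}|\zeta_i|^2\le Cm\tau^\beta$. By Chernoff's bound, at most $Cm\tau^\beta$ equations have $|g_i|\le\tau$. Every other retained equation has $|\zeta_i|\ge1/(2b)$. Thus
$$|\mathcal I(z)|+\sum_{i\in\mathcal I(z)}|\zeta_i|^2\le Cm\tau^\beta.\tag{12}$$

*Small amplitudes.* Let $\varpi=\mathbb P(|g_1|\le R\tau)$, so that $c\tau^\beta\le\varpi\le CR^\beta\tau^\beta$. By Bernstein's inequality, the number of equations with $|g_i|\le R\tau$ is $m\varpi(1+O(L^{-1/2}))$. Condition on their indices, and apply Lemma 2(ii) to $\bar uf(u,g)/t^2$. By (10), this function is bounded in modulus by $4b|\zeta|^2$. The contribution of these equations to $z^*G_m(z)/t^2$ is then within $C\varpi L^{-1/3}$ of its mean. Together with (11), this gives
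$$|z^*G_m(z)-z^*G(z)|\le Ct^2\tau^\beta(\epsilon_R+R^\beta L^{-1/3}).$$

*Conclusion.* Except at the first scale, $\tau\le2t$. Choose $R$, and then $L$, so that the last display is at most $c_0t^{\beta+2}/2$ in that case. At the first scale, $\tau^\beta=Ln/m$. In all cases,
$$z^*G_m(z)\ge\tfrac12c_0t^{\beta+2}-Ct^2n/m.$$
Inequality (12) gives the asserted bound on $|\mathcal I(z)|$. With (10), it also gives
$$\|G_m(z)\|^2\le C\,m^{-1}\|A_{\mathcal I(z)}\|^2\,t^2(t^\beta+n/m).$$
By (7), the factor $m^{-1}\|A_{\mathcal I(z)}\|^2$ is as small as we wish once $r_0$ and $n/m$ are small. Expanding the square yields
$$\|z-\mu G_m(z)\|^2\le\|z\|^2-2ct^{\beta+2}+Ct^2n/m.$$
Young's inequality finishes the proof. ∎

*Proof of Theorem 1.* Put $r=\min\{\rho,r_0\}$. By (9), we can choose $k_0$, and then $\eta$ and $n/m$ small, so that $\|z_{k_0}\|\le r/2$ and $|s_k|\le1/2$ for $k\le k_0$.

In the ball of radius $r$, each step increases $\|z_k\|^2$ by at most $C(n/m)^{1+2/\beta}$. If $c$ is small, the iterates stay in this ball through time $K_*$. Since $\mathrm{dist}(z,x)\ge1-|s|$, we have $T>K_*$.

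Summing the inequality in Proposition 1 gives $\sum_{k_0\le k<K_*}t_k^{\beta+2}\le C$. By Hölder's inequality,
$$\frac1{K_*}\sum_{k_0\le k<K_*}t_k^\beta\le CK_*^{-\beta/(\beta+2)}\le Cn/m.$$
The first $k_0$ steps add at most $k_0m/K_*\le Cn$ to the average of $|\mathcal I(z_k)|$. This proves the last assertion. ∎

### C. The critical level

*Proof of Theorem 3.* Put $\bar\varepsilon=\max\{\varepsilon,n^{-1/3}\}$. With the stated probability, (6) holds, $|s_0|\le\bar\varepsilon$, and $1/2\le\|z_0\|\le2$.

By Lemma 1(2) and evenness, there is a region $\mathcal R=\{t\le r_1,\ |s|\le r_1t\}$, with $r_1<1/2$, on which $p\ge ct^2$ and $t^\beta p\le1/4$. By (9), after a constant number of steps the iterate lies in $\mathcal R$, with $t_k\ge c$ and $|s_k|\le C\bar\varepsilon$.

Let $0<a\le1/10$. While $z_k\in\mathcal R$ and $t_k\ge\bar\varepsilon^a$, we have $\sqrt{\bar\varepsilon}\le t_k^{\beta+2}$. Then (8) gives
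$$t_k/2\le t_{k+1}\le(1-c't_k^{\beta+2})t_k,\qquad |s_{k+1}|+\sqrt{\bar\varepsilon}\le(1+C't_k^{\beta+2})(|s_k|+\sqrt{\bar\varepsilon}),$$
with $c',C'$ independent of $a$. For $L=C'/c'$, the quantity $(|s_k|+\sqrt{\bar\varepsilon})\,t_k^L$ is therefore nonincreasing.

Choose $a=1/(10L+10)$. Then $|s_k|/t_k\le C\bar\varepsilon^{2/5}$, so the iterates remain in $\mathcal R$ up to and including the first time that $t_k<\bar\varepsilon^a$. At that time $\|z_k\|\le2\bar\varepsilon^a$.

On the ball of radius $4\bar\varepsilon^a$, Lemma 1 and (6) give $\|G_m(z)\|\le C\bar\varepsilon^a\|z\|$. Leaving this ball takes at least $c\bar\varepsilon^{-a}$ further steps. ∎

### D. Exact recovery above the threshold

Local contraction is familiar from [1], [2]. Appendix C proves the version we need, which covers both fields and every $\gamma>0$.

**Proposition 2.** *There is $\rho_0\in(0,1/10]$ such that, if $m\ge Cn$, then with probability at least $1-Ce^{-n}$,*
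$$\mathrm{dist}(z-\mu G_m(z),x)\le(1-\mu/10)\,\mathrm{dist}(z,x)\quad\text{whenever }\mathrm{dist}(z,x)\le\rho_0.$$

The main difficulty is that the error $\varepsilon$ in (8) can far exceed the initial signal $|s_0|\approx n^{-1/2}$. The next result, proved in Appendix D, gives a much smaller error along the actual trajectory.

**Proposition 3.** *Fix $c_1,C_1>0$, and let $K=\lceil C_1\log n\rceil$. Call $N\le K$ admissible if, for all $k\le N$,*
$$|s_k|\le1/(2b),\qquad c_1\le t_k\le C_1,\qquad \kappa_k:=1-\mu t_k^\beta p_k\ge c_1.$$
*Suppose that the start is random, $n$ is large, and $m\ge n\log^{C_\star}n$. With probability at least $1-C/n$, every admissible $N$ satisfies*
$$\big|x^*\big(G_m(z_N)-G(z_N)\big)\big|\le\frac{\max_{k\le N}|s_k|}{\log n}+\frac1{\sqrt n\log^2n}.$$

*Proof of Theorem 2.* With probability $1-C/\log n$, the preceding estimates hold, $1/2\le\|z_0\|\le2$, and
$$\frac1{\sqrt n\log n}\le|s_0|\le\frac{\log n}{\sqrt n}.$$

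*Growth of the signal.* Fix $0<\epsilon'<\mu\lambda/4$. Take a small closed interval $\mathcal J$ centered at $t_*$. The map $\Phi$ sends $\mathcal J$ into its interior. By Lemma 1 and (8), we can choose $\mathcal J$ and then $\eta\le1/(2b)$ so that, for large $n$, the conditions $t_k\in\mathcal J$ and $|s_k|\le\eta$ imply
$$t_{k+1}\in\mathcal J,\qquad \kappa_k\ge c,\qquad \big|(1-\mu t_k^{\beta+2}q_k)-(1+\mu\lambda)\big|\le\epsilon'.$$

By (9), $t_{k_0}\in\mathcal J$ for a constant $k_0$. For $k\le k_0$, we have $s_k=o(1)$, and each of $t_k$, $\kappa_k$ and $1-\mu t_k^{\beta+2}q_k$ lies between positive constants, by Lemma 1(4).

Let $k_\eta$ be the first time that $|s_k|>\eta$. For small $c_1$ and large $C_1$, every $N\le K$ with $N<k_\eta$ is admissible. Induction using Proposition 3 shows that $\max_{j\le k}|s_j|\le C|s_k|$, so the error in the recursion for $s_k$ is $O(|s_k|/\log n)$. Consequently $|s_{k_0}|\asymp|s_0|$, and
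$$\big||s_{k+1}|/|s_k|-(1+\mu\lambda)\big|\le2\epsilon',\qquad k_0\le k<\min\{k_\eta,K\}.$$
For large $C_1$, this forces $k_\eta\le K$. For small $\epsilon'$, it also gives
$$\Big|\frac{k_\eta}{\log n}-\frac1{2\log(1+\mu\lambda)}\Big|\le\epsilon/2.\tag{13}$$

*Descent to the solution.* Let $\mathcal L_*$ be the value of $\mathcal L$ at $s=0$, $t=t_*$. By Lemma 1(3), $\mathcal L_*<\mathcal L(0)$.

Since $\|G(z_{k_\eta-1})\|\ge c\eta$, inequality (3) shows that the step into $z_{k_\eta}$ lowers $\mathcal L$ by at least a constant $3c_2>0$. By (9), $\mathcal L(z_{k_1})\le\mathcal L_*+c_2$ for a sufficiently large constant $k_1$. Between times $k_1$ and $k_\eta$, the error terms in (3) total $O(K\varepsilon^2)=o(1)$. Thus $z_{k_\eta}$ lies in
$$\Omega=\{z:\mathcal L(z)\le\mathcal L_*-c_2\}.$$

The set $\Omega$ is compact. It avoids $\{t=0,\ |s|\le1/b\}$, where $\mathcal L=\mathcal L(0)$. Dominated convergence therefore shows that $G$ is continuous on $\Omega$. For $|s|>1/b$, we have $G(sx)=(s-s/|s|)x$. Together with Lemma 1(3) and (5), this shows that the only zeros of $G$ in $\Omega$ are the solutions.

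Hence $\|G\|\ge c$ on $\Omega\cap\{\mathrm{dist}(z,x)\ge\rho_0\}$. The constant is independent of $n$, because all these quantities depend only on $(|s|,t)$. By (3), each step from this set lowers $\mathcal L$ by a constant and stays in $\Omega$. Since $\mathcal L\ge0$, the distance falls below $\rho_0$ within $C$ steps.

Thus $k_\eta\le T\le k_\eta+C$. Equation (13) and Proposition 2 complete the proof. ∎

## V. Conclusion

Every positive truncation level gives local linear convergence, but only $\gamma>1/\beta$ gives fast convergence from a random start once the oversampling is large. Two questions remain. Theorem 1 does not decide whether the stalled iterates eventually escape. We have also not determined the least oversampling for which Theorem 2 holds.

## Appendix

### A. Proof of Lemma 1

By rotational symmetry, $G(z)\in\mathrm{span}(x,w)$. By phase equivariance, we may take $s\ge0$. The case $t=0$, $s<1/b$ is trivial, so let $t>0$.

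The scalars $u=a_1^*z$ and $g=a_1^*x$ have joint density proportional to
$$t^{-\beta}\exp\big[-\tfrac\beta2\big(|g|^2+|u-sg|^2/t^2\big)\big].$$
Substitute $g=Yu$, multiply by $|u|^2$, and integrate out $u$. This gives $\mathbb E[|u|^2h(Y)]=\int h\,dQ$, where
$$dQ=\frac2\pi\,t^{\beta+2}\big(|1-sY|^2+t^2|Y|^2\big)^{-\beta-1}dY.$$
The constant follows from the total mass $t^2$ at $s=0$. Hence
$$z^*G(z)=\int_{|Y|\le b}(1-|Y|)\,dQ,\qquad x^*G(z)=\int_{|Y|\le b}(1-|Y|)\,\mathrm{Re}\,Y\,dQ.\tag{14}$$
After division by $t^{\beta+2}$, both integrals are smooth on the stated set and even in $t$. The first is even in $s$, and the second is odd. Writing them as $p+s^2q$ and $sq$ proves the representation.

At $s=0$, $p$ is a positive constant times $(1+t^2)^{-\beta-1}J(t)$, where
$$J(t)=\int_0^b(1-y)y^{\beta-1}\Big(\frac{1+t^2}{1+t^2y^2}\Big)^{\beta+1}dy.$$
The derivative of the fraction with respect to $t^2$ has the sign of $1-y$. Thus $dJ/d(t^2)>0$. Moreover,
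$$J(0)=\frac{b^\beta}{\beta+1}\Big(\frac1\beta-\gamma\Big),\qquad J(t)\to\infty\ \text{ as }t\to\infty.$$
This proves items 1 and 2, and the assertion about $p$ in item 3.

Differentiating (14) at $s=0$ gives
$$q(0,t)=c_{\mathbb F}\int_0^b\frac{(1-y)y^{\beta+1}}{(1+t^2y^2)^{\beta+2}}\,dy.$$
We use the following observation. Suppose that $\int(1-y)\,d\varsigma=0$ for a measure $\varsigma$ with positive density on $(0,b)$. If $\chi$ is strictly increasing, then
$$\int(1-y)\chi(y)\,d\varsigma=\int(1-y)(\chi(y)-\chi(1))\,d\varsigma<0.\tag{15}$$
Taking $\chi(y)=y^2/(1+t_*^2y^2)$ in (4) completes item 3.

For item 4, replace $1-y$ by $1$ and extend each integral to infinity. Both resulting expressions equal $1$.

For item 5, condition $Q$ on $|Y|=y$. The angle $\phi$ of $Y$ has weight $(1-\ell\cos\phi)^{-\beta-1}$, where
$$\ell=\frac{2sy}{1+\|z\|^2y^2}\in(0,1).$$
The conditional mean of $\mathrm{Re}\,Y$ is
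$$\chi(y)=y\,\frac{(\beta+1)\ell}{\beta+\ell^2}.$$
For $\beta=1$, this is a two-term sum. For $\beta=2$, it follows by twice differentiating $\int_0^{2\pi}(a-\ell\cos\phi)^{-1}d\phi=2\pi(a^2-\ell^2)^{-1/2}$. Since $d\log\ell/d\log y>-1$,
$$\frac{d\log\chi}{d\log y}=1+\frac{\beta-\ell^2}{\beta+\ell^2}\,\frac{d\log\ell}{d\log y}>0.$$
By (15), the two integrals in (14) cannot both vanish. ∎

The implicit function theorem applied to $J$ also gives $t_*^2\asymp\gamma-1/\beta$ as $\gamma\downarrow1/\beta$. In this limit, the integral in (5) tends to $b^{\beta+2}\big(\frac b{\beta+3}-\frac1{\beta+2}\big)>0$. This proves the asymptotics of $\lambda$ stated in Section III.

### B. Proof of Lemma 2

(i) The sum is convex in $e$. The unit ball lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $1/2$-net of the sphere with at most $5^{\beta d}$ points. For a standard Gaussian scalar $\zeta$,
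$$\mathbb E\,e^{(2|\zeta|-r)_+^2/32}\le1+\mathbb E\big[e^{|\zeta|^2/8}\mathbb 1\{|\zeta|>r/2\}\big]\le1+2e^{-r^2/32}.$$
Chernoff's bound and a union bound over $\mathcal N$ give the result.

(ii) We use two standard facts.

- A class of sets defined by a bounded number of polynomial inequalities of bounded degree in $O(d)$ parameters has VC dimension $O(d)$ [16].
- A class of functions bounded by $\Lambda$, with VC-subgraph dimension $O(d)$, has uniform deviation at most $C\Lambda\sqrt{d/N}$ with probability $1-e^{-d}$. This follows from the entropy bounds in [17] and the bounded differences inequality.

By quantifier elimination, these facts apply to $\mathcal H$ clipped at $\pm C(1+4r^2)$. The clipping error is at most
$$C\big[(|\xi^*e|-r)_+^2+(|\xi^*e'|-r)_+^2\big].$$
Take $r^2=32\log(2N/d)$. The mean of this error is $O(d/N)$, and by part (i) so is its empirical mean, uniformly. ∎

### C. Proof of Proposition 2

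Rotate $z$ so that $z=x+h$, where $\|h\|=\mathrm{dist}(z,x)$ and $x^*h$ is real. Put $\sigma_i=g_i/|g_i|$ and $\zeta_i=a_i^*h$. The real-linear operator
$$\mathcal Mh=\frac1m\sum_ia_i\sigma_i\,\mathrm{Re}(\bar\sigma_i\zeta_i)$$
is positive semidefinite, with norm at most $\|A\|^2/m\le5/4$. Since $\mathbb E(\mathrm{Re}\,\bar\sigma_1\zeta_1)^2\ge\|h\|^2/2$, Lemma 2(ii) gives $\mathrm{Re}\,h^*\mathcal Mh\ge\frac25\|h\|^2$ uniformly over such $h$. Hence
$$\|h-\mu\mathcal Mh\|\le(1-0.15\mu)\|h\|.$$

The remainder $f(g_i+\zeta_i,g_i)-\sigma_i\mathrm{Re}(\bar\sigma_i\zeta_i)$ has modulus at most $2|\zeta_i|$. Suppose $|\zeta_i|\le\epsilon|g_i|$, with $\epsilon\le\min\{1/2,\gamma/b\}$. Then the equation is retained, and Taylor's formula improves this bound to $C\epsilon|\zeta_i|$. The set $S$ of other indices satisfies
$$|S|\le\#\{|g_i|\le\epsilon\}+\#\{|\zeta_i|>\epsilon^2\}\le m(2\epsilon+2\rho_0^2/\epsilon^4).$$
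Choose $\epsilon$, and then $\rho_0$ and $n/m$, small. By (7),
$$\|G_m(z)-\mathcal Mh\|\le(C\epsilon+2\|A_S\|^2/m)\|h\|\le0.05\|h\|.$$
The triangle inequality finishes the proof. ∎

### D. Proof of Proposition 3

If $m\ge n^3$, then (6) suffices. Assume $m\le n^3$, and put $\theta=\sqrt{n/m}$.

The notation $\tilde O$ hides a constant times an absolute power of $\log n$. It refers to the Euclidean norm for vectors and the operator norm for matrices. We take $C_\star$ large enough that each positive power of $\theta$ used below dominates the hidden logarithms. For $v\in\mathbb F^m$, write $\|v\|_m=\|v\|/\sqrt m$.

We repeatedly use one elementary fact. The modulus of a Gaussian scalar in $\mathbb F$, with any mean and standard deviation $\sigma$, has density at most $C/\sigma$.

**Step 1: Gaussian conditioning.** Let $B$ be the restriction of $A$ to $x^\perp$. It is independent of $(g,z_0)$. Put $f_k=f(Az_k,g)$.

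Apply Gram–Schmidt to $w_0,\dots,w_K$ and to $f_0,\dots,f_K$, obtaining $e_0,\dots,e_K$ and $d_0,\dots,d_K$. If a residual vanishes, choose any new orthogonal unit vector as a function of the past. Reveal
$$Be_0,\ B^*d_0,\ Be_1,\ B^*d_1,\ \dots$$
in that order. Each query is determined by earlier answers, and the unrevealed block of $B$ remains standard Gaussian.

Pad the new part of each answer with independent Gaussians in the directions already revealed. This produces standard Gaussian vectors $\xi_k\in\mathbb F^m$ and $h_k\in x^\perp$, each independent of everything before it, such that
$$Be_k=\xi_k+\sum_{j<k}d_j(h_j^*e_k-d_j^*\xi_k),\qquad B^*d_j=h_j+\sum_{k\le j}e_k(\xi_k^*d_j-e_k^*h_j).\tag{16}$$
Let $E,D,\Xi,H$ have columns $e_k,d_k,\xi_k,h_k$. The rows $X_i$ of $[g\ \ \Xi]$ are independent standard Gaussian vectors in $\mathbb F^{K+2}$.

With probability $1-C/n$, inequality (6), the bound $\|A\|\le2\sqrt m$, and the following all hold.

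- The standard Gaussian scalars $d_j^*\xi_k$ for $j<k$, and $h_j^*e_k$ for $j\ge k$, have modulus at most $\log n$.
- $H^*H=nI+\tilde O(\sqrt n)$ and $\max_i\|X_i\|\le\log n$.
- Empirical means over the $X_i$ are within $\tilde O(m^{-1/2})$ of their expectations, uniformly for the functions $\bar Xf(v,g)$, $f(v,g)\overline{f(v',g)}$ and $\mathbb 1\{||v|-|g|/b|\le\sigma\}$. Here $v,v'$ are linear forms with bounded coefficients, and $\sigma>0$.

The last item is Lemma 2(ii) with dimension parameter $\lceil\log^2n\rceil$.

Fix an admissible $N$, and let $k\le N$. Define
$$M=HD^*,\qquad \alpha_k=E^*w_k,\qquad v_k=s_kg+\Xi\alpha_k,\qquad y_k=Az_k-v_k.$$
We have $\|M\|\le2\sqrt n$, $M^*w_0=\tilde O(1)$ and $\|f_k\|_m\le C$. Equation (16) shows that $y_k\in\mathrm{span}(d_0,\dots,d_{k-1})$ and
$$y_k=M^*w_k+\tilde O(1),\qquad B^*f_k=Mf_k+E\Xi^*f_k+\tilde O(\sqrt m).\tag{17}$$
The quantity to be bounded is
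$$x^*(G_m(z_N)-G(z_N))=\frac1m\,g^*\big(f_N-f(v_N,g)\big)+\tilde O(m^{-1/2}).\tag{18}$$

**Step 2: A bound without cancellation.** Set
$$\delta=\max_{k\le N}m^{-1}\|f_k-f(v_k,g)\|_1,\qquad \Pi_k=\prod_{j<k}\kappa_j.$$
Note that $\delta\le C$. By (8), $t_k=\Pi_kt_0(1+O(K\varepsilon))$, so $\Pi_k\asymp1$.

Lemma 1 gives $m^{-1}\Xi^*f_k=t_k^\beta p_k\alpha_k+\tilde O(\delta+m^{-1/2})$. Therefore, for $k<N$,
$$\frac{w_{k+1}}{\Pi_{k+1}}-\frac{w_k}{\Pi_k}=-\frac{\mu Mf_k}{m\Pi_{k+1}}+\tilde O(\delta+m^{-1/2}).\tag{19}$$
Sum this identity and apply $M^*$. By (17),
$$y_k=-\mu\theta^2\sum_{j<k}\frac{\Pi_k}{\Pi_{j+1}}f_j+\tilde O(1+\sqrt n\,\delta).$$
Entrywise, $|f_j|\le C\log n+b|y_j|$, and (17) gives $\|y_j\|_m=O(\theta)$. It follows that
$$\|y_k\|_m=\tilde O(\theta^2+\omega),\qquad \omega:=\theta\delta+\theta^3+m^{-1/2}\le1.$$
More precisely, $|y_k|\le\tilde O(\theta^2)+r_k$ entrywise, for a vector $r_k$ with $\|r_k\|_m=\tilde O(\omega)$.

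By Markov's inequality, only a fraction $\tilde O(\omega^{2/3})$ of the entries of $r_k$ exceed $\omega^{2/3}$. Also $\theta^2\le\omega^{2/3}$. Since $t_k\ge c_1$, the density bound shows that the fraction of indices satisfying
$$\big||v_{k,i}|-|g_i|/b\big|\le|y_{k,i}|$$
is $\tilde O(\omega^{2/3})$. By (2),
$$\delta=\tilde O(\omega^{2/3})=\tilde O\big((\theta\delta)^{2/3}+\theta^2+m^{-1/3}\big).$$
Solving for $\delta$, and using (2) once more, yields
$$\delta+\|y_k\|_m+\|f_k-f(v_k,g)\|_m^2=\tilde O(\theta^2+m^{-1/3}).\tag{20}$$

If $m\ge n^{5/3}$, then (18) is $\tilde O(n^{-5/9})$, and we are done. From now on, assume $m\le n^{5/3}$. Then $m^{-1/2}\le\theta^{5/2}$, and the right side of (20) is $\tilde O(\theta^{5/3})$.

**Step 3: The iterates have separated directions.** We claim that
$$\min_{a\in\mathbb F}\|w_k-aw_j\|\ge c\theta\qquad(j\ne k,\ j,k\le N).\tag{21}$$
By (19), $w_l=\Pi_lw_0+\tilde O(\theta)$. Hence $v_{l,i}=s_lg_i+\Pi_lt_0\xi_{0,i}+o(1)$ uniformly.

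By Hoeffding's inequality, a fixed positive fraction of the indices have $|\xi_{0,i}|\ge1$ and $|g_i|\le c'$, where $c'$ is a small constant. At these indices, every $f(v_{l,i},g_i)$ has real component at least $c$ in the direction of $\xi_{0,i}$. With (20), this shows for $j<k$ that
$$\phi=\sum_{j\le l<k}f_l/\Pi_{l+1}\qquad\text{satisfies}\qquad c\le\|\phi\|_m\le CK.$$
Thus $\|M\phi\|/m\ge c\theta$. By (17) and (20), the inner product of $M\phi/m$ with either $w_j$ or $w_k$ is $\tilde O(\theta^{5/3})$. Summing (19) from $j$ to $k-1$ proves (21) in both orders.

**Step 4: The jumps force linear independence.** We claim that, for all $\varrho\in\mathbb F^{N+1}$,
$$\Big\|\sum_k\varrho_kf_k\Big\|_m\ge\frac{c\,\theta^{1/2}}K\|\varrho\|,\qquad \Big\|\sum_k\varrho_kw_k\Big\|\ge\frac{c\,\theta^{3/2}}K\|\varrho\|.\tag{22}$$

Freeze the parameters $s_k,\alpha_k$. Take a fresh standard Gaussian row $X=(g,\xi)$, and put
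$$V_k=s_kg+\xi^{\mathsf T}\alpha_k,\qquad F=\sum_k\varrho_kf(V_k,g).$$
Normalize so that $|\varrho_j|=\max_k|\varrho_k|=1$. Let $\sigma=c'\theta/K$ with $c'$ small, and consider the event
$$S=\{1\le|g|\le2,\ \ |g|/b-\sigma\le|V_j|<|g|/b\}.$$
Its probability is at least $c\sigma$.

On $S$, increase $|V_j|$ by $\sigma$. Keep fixed its phase, the value of $g$, and the Gaussian coordinates independent of $(g,V_j)$. This map is injective, changes Gaussian measure by a bounded factor, and moves each $V_k$ by at most $C\sigma$. It changes $f(V_j,g)$ from zero to a number of modulus at least $\gamma/b-\sigma$.

Given $(g,V_j)$, every other $V_k$ has standard deviation at least $c\theta$, by (21). The conditional probability that some other $|V_k|$ lies within $C\sigma$ of $|g|/b$ is therefore at most $CK\sigma/\theta\le1/2$. Outside that event, (2) shows that $F$ changes by at least
$$\gamma/b-CK\sigma\ge\gamma/(2b).$$
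It follows that $\mathbb E|F|^2\ge c\sigma\ge c\theta\|\varrho\|^2/K^2$.

Passing to the empirical Gram matrix of the vectors $f(v_k,g)$ changes eigenvalues by $\tilde O(\theta^{5/2})$. Replacing these vectors by $f_k$ changes singular values, in the norm $\|\cdot\|_m$, by $\tilde O(\theta^{5/6})$. Both changes are negligible. This proves the first inequality in (22).

Consequently, the main terms on the right of (19) form a system with least singular value at least $c\theta^{3/2}/K$. They lie in the range of $H$, onto which $w_0$ has projection $\tilde O(n^{-1/2})$. Adjoining $w_0$ therefore preserves the bound up to a constant. So do the errors in (19), which are $\tilde O(\theta^{5/3})$. Summation by parts passes from $w_0$ and the successive differences to the vectors $w_k/\Pi_k$, with a loss of at most a factor two. This proves the second inequality.

**Step 5: Reduction to a single row.** By (22), $y_k\in\mathrm{span}(f_0,\dots,f_{k-1})$. Together with (20), this gives
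$$y_k=\sum_{j<k}\Gamma_{kj}f_j,\qquad \sum_j|\Gamma_{kj}|\le\frac1{2(1+b)}.$$
Also, $\alpha_k$ is supported on $\{0,\dots,k\}$, and (22) gives $|\alpha_{k,k}|\ge1/n$.

Let $\Theta$ be the set of all arrays $\vartheta=(s_k,\alpha_k,\Gamma_{kj})$ with these properties and with $|s_k|\le1$ and $\|\alpha_k\|\le C_1$. For $\vartheta\in\Theta$ and a row $X=(g,\xi)$, define
$$U_k=V_k+\sum_{j<k}\Gamma_{kj}f(U_j,g),\qquad \Delta_\vartheta(X)=f(U_N,g)-f(V_N,g).$$
At the realized parameters, $\Delta_\vartheta(X_i)$ is exactly the $i$th entry of $f_N-f(v_N,g)$. For every $\vartheta$, induction gives $|U_k|\le C\|X\|$, and hence $|\Delta_\vartheta|\le C\|X\|$.

We show that the empirical means of $\bar g\Delta_\vartheta$ and $|\Delta_\vartheta|$ are within $\tilde O(m^{-1/2})$ of their expectations, uniformly on $\Theta$. We may restrict to $\|X\|\le\log n$, at a cost of $O(n^{-10})$ in the expectations.

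Take an $n^{-10}$-net of $\Theta$. Its log-cardinality is $\tilde O(1)$. For a net point, call $X$ exceptional if $|V_N|$ or some $|U_k|$ lies within $n^{-9}$ of $|g|/b$. Since $|\alpha_{k,k}|\ge1/n$, conditioning on $g$ and the earlier coordinates shows that this has probability $O(Kn^{-8})$.

For a nonexceptional $X$ and parameters within $n^{-10}$ of the net point, (2) and induction give
$$|U_k-U_k'|\le\tilde O(n^{-10})+\tfrac12\max_{j<k}|U_j-U_j'|\le n^{-9}.$$
Thus $\Delta_\vartheta$ changes by $O(n^{-9})$. Now apply Hoeffding's inequality to the restricted functions and the exceptional events, with a union bound over the net and over $N\le K$. This proves the uniform estimate with probability $1-C/n$.

In particular, at the realized parameters, (20) gives
$$\mathbb E_X|\Delta_\vartheta|=\tilde O(\theta^{5/3}),\tag{23}$$
and (18) equals $\mathbb E_X[\bar g\Delta_\vartheta]+\tilde O(m^{-1/2})$.

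**Step 6: Cancellation.** By (22), there is $\nu\in\mathbb F^{K+1}$ with
$$\nu^{\mathsf T}\alpha_k=s_k\quad(k\le N),\qquad \|\nu\|=\tilde O(\theta^{-3/2})\max_{k\le N}|s_k|.$$
Put $\zeta=\xi+g\nu$. Then $V_k=\zeta^{\mathsf T}\alpha_k$, so $\Delta_\vartheta$ is a function of $\zeta$ and $|g|$ alone.

Condition on $\zeta$ and the unordered pair $\{g,-g\}$. By Bayes' formula, the conditional mean of $\bar g$ is
$$\bar g\,\tanh\big(\beta\,\mathrm{Re}(\bar g\,\nu^*\zeta)\big).$$
Its modulus is at most $C\|\nu\|(1+\|X\|)^3$. To see this, use $|\tanh r|\le|r|$ when $\|\nu\|\le1$, and $|\tanh r|\le1$ otherwise. Splitting at $\|X\|=\log n$ and using (23), we obtain
$$\big|\mathbb E_X[\bar g\Delta_\vartheta]\big|=\tilde O(\|\nu\|\theta^{5/3})=\tilde O(\theta^{1/6})\max_{k\le N}|s_k|.$$
The remaining error in (18) is $\tilde O(m^{-1/2})=\tilde O(\theta)/\sqrt n$. For sufficiently large $C_\star$, these two bounds give Proposition 3. ∎

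## References

[1] G. Wang, G. B. Giannakis, and Y. C. Eldar, "Solving systems of random quadratic equations via truncated amplitude flow," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018. arXiv:1605.08285.

[2] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations," arXiv:1605.07719.

[3] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," *Math. Program.*, vol. 176, 2019.

[4] Q. Han, "Long-time dynamics and universality of nonconvex gradient descent," arXiv:2509.11426.

[5] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli, "Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning," arXiv:2602.02431.

[6] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654.

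[7] J.-F. Cai, M. Huang, D. Li, and Y. Wang, "Solving phase retrieval with random initial guess is nearly as good as by spectral initialization," arXiv:2101.03540.

[8] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] K. A. Chandrasekher, A. Pananjady, and C. Thrampoulidis, "Sharp global convergence guarantees for iterative nonconvex optimization with random data," *Ann. Statist.*, vol. 51, 2023.

[10] L. Li, H. Peng, Y. Xia, and M. Huang, "Convergence analysis of reshaped Wirtinger flow with random initialization for phase retrieval," arXiv:2507.15684.

[11] T. Zhang, "Phase retrieval by alternating minimization with random initialization," arXiv:1812.01255.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

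[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] Y. M. Lu, "Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[15] M. Celentano, C. Cheng, and A. Montanari, "The high-dimensional asymptotics of first order methods with random data," arXiv:2112.07572.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
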